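# The Exact Minimax Regret of Bandit Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear quadratic (LQ) control with bandit feedback is known to admit regret $\tilde O(\sqrt T)$. We compute the value of this game. Fix any stable plant and known quadratic weights, and let an adversary add a hidden affine cost of root mean square at most $\sigma$. The minimax regret against the best set point is $(1+o(1))\frac\pi2\sigma\Gamma\sqrt T$, where $\Gamma$ is an explicit functional of the frequency response. The factor $\pi/2$ becomes $1$ for a static adversary and $2$ for an adaptive one.

Against disturbance response controllers under nonstochastic noise, we show that regret $O(\sqrt T)$ is impossible. The minimax order is $\sqrt{T\ln T}$, also when the weights are unknown and adversarial. For known weights we obtain its leading constant on a class of low-pass plants. The main tool is an exact solution of the corresponding problem of bandit convex optimization with memory.

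## 1 Introduction

LQ control is central to control theory because it can be solved exactly. For the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+e_t \tag{1.1}$$
with Gaussian noise and a known quadratic cost, the optimal controller and its cost are explicit functions of $(A,B,C)$.

Online nonstochastic control [Agarwal et al., 2019] lets an adversary choose the noise and the costs. In its bandit version, the controller sees only the value of the cost it pays. Sun, Newman and Hazan [2023] asked whether regret $O(\sqrt T)$ is achievable with quadratic costs, partial observation and nonstochastic noise. They proved $\tilde O(\sqrt T)$ for semi-adversarial noise. Suggala et al. [2024] extended this to fully adversarial noise, and Sun and Lu [2024] to smooth, strongly convex costs. These results settle the exponent of $T$ and leave three matters open.

- **Which plants are hard.** The upper bounds grow polynomially with the mixing time. The lower bound they are compared with [Shamir, 2013] involves no dynamics.
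- **How to explore.** Very different exploration schemes all attain $\tilde O(\sqrt T)$.
- **What the adversary costs.** The known rates do not separate fixed costs from adversarial ones.

> **What is the minimax regret of bandit LQ control on a given plant, and which strategies attain it?**

For known weights and set-point comparators, we answer this for every stable plant. The regret factors into a number $\Gamma$, determined by the plant and weights, and a universal constant, determined by the type of adversary. For example, take $x_{t+1}=ax_t+u_t+w_t$ and $C=1$, with cost $\frac12(y^2+ru^2)$ plus a hidden affine function of $y$. Against an oblivious adversary the minimax regret is
$$(1+o(1))\;\frac\pi2\left(\frac{1+r(1+a)^2}{1+r(1-a)^2}\right)^{1/4}\sigma\sqrt T .$$
The coefficient stays bounded as $a\to1$. For $a<0$ it is smaller than for a problem without dynamics.

For feedback comparators, we show that the question of Sun, Newman and Hazan has a negative answer under fully adversarial noise, and we determine the missing factor.

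**Table 1.** Earlier bounds and ours. DRC denotes disturbance response controllers of length $H$, and $q=Hd_y$. The last five rows are minimax values.

| Result | Comparator | Setting | Regret |
|---|---|---|---|
| Sun et al. [2023] | DRC | semi-adversarial noise | $\tilde O(\sqrt T)$ |
| Suggala et al. [2024] | DRC | adversarial noise | $\tilde O(\sqrt T)$ |
| Theorem 4.1 | set point | known weights, static | $\sim\sigma\Gamma\sqrt T$ |
| Theorem 4.1 | set point | known weights, oblivious | $\sim\frac\pi2\sigma\Gamma\sqrt T$ |
| Theorem 4.1 | set point | known weights, adaptive | $\sim2\sigma\Gamma\sqrt T$ |
| Theorem 4.2 | DRC | known weights, low-pass plant | $\sim\sigma\Gamma\sqrt{\frac12qT\ln T}$ |
| Theorem 4.3 | DRC | adversarial weights and noise | $\Theta(\sqrt{T\ln T})$ |

### 1.1 Related work

**Bandit control.** The problem was introduced by Gradu et al. [2020] and Cassel and Koren [2020]. The three papers discussed above are the closest to ours. From Sun et al. [2023] we take the use of delayed updates, and the observation that quadratic losses with memory admit unbiased one-point gradient estimates. Their estimator descends from Flaxman et al. [2005] and Hazan and Levy [2014].

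Steady-state benchmarks are studied by Hebbar et al. [2026]. Xu [2026] obtains the rate $\sqrt{T\log T}$ under full information for responses of unbounded length. That logarithm comes from the number of lags, whereas ours appears with one parameter.

**Exact constants.** Quadratic games with full information were solved by Abernethy et al. [2008]. Yu et al. [2023] found the sharp simple regret for a fixed quadratic under independent noise. Wang and Janson [2021] derived the exact asymptotics of a particular adaptive LQ algorithm. We know of no earlier determination of the leading constant of the minimax cumulative regret for adversarial quadratic bandits, even without memory.

**Techniques.** Our noise condition follows Akhavan et al. [2020]. Frequency-domain input design [Mehra, 1974] and games against a jammer [Blachman, 1957] are classical. Our DRC upper bound uses the log-determinant argument of Hazan et al. [2007] and, like Simchowitz [2020], a frequency-domain comparison of quadratic forms. Li et al. [2019] used geometrically growing features to force a factor $\sqrt{\log T}$ in linear bandits.

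### 1.2 Notations and organization

**Notation.** A filter $E=(E_l)$ acts by $(E*u)_t=\sum_lE_lu_{t-l}$ and has symbol $E(\omega)=\sum_lE_le^{-\mathrm il\omega}$. The sign $\int$ denotes the average over $\omega\in[-\pi,\pi]$. The norm $\|\cdot\|$ is Euclidean, Frobenius or $\ell_2$, and $\|\cdot\|_*$ is the nuclear norm. Signals vanish at times $t\le0$. We set $\Delta=\lceil\ln^2T\rceil$. Asymptotic notation refers to $T\to\infty$ with all other parameters fixed.

**Organization.** Section 2 defines the problem. Section 3 solves the underlying bandit problem with memory, and Section 4 gives the control theorems. Proofs are in Appendices A–C.

## 2 The Bandit LQ Problem

The system (1.1) starts at $x_1=0$. In round $t$ the learner sees $y_t$, chooses any $u_t\in\mathbb R^n$, and observes the scalar $c_t(z_t)$, where $z_t=(y_t,u_t)$. Let $G_0=0$ and $G_l=CA^{l-1}B$. The learner can compute $y^{\rm nat}=y-G*u$, the output under zero input.

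### 2.1 Assumptions

**Assumption 2.1 (Stable system).** The matrices $A,B,C$ are known, and $A$ has spectral radius less than one.

**Assumption 2.2 (Noise model).** The noise is any deterministic sequence with $\|y_t^{\rm nat}\|\le R_0$.

**Assumption 2.3 (Cost model).** For known matrices $W\succ0$ and $S$,
$$c_t(z)=\tfrac12\|z-z_t^{\rm ref}\|_W^2+\ell_t(Sz),\qquad \ell_t(v)=a_t+b_t^\top v .$$
The reference $z_t^{\rm ref}$ is revealed after round $t$, while $\ell_t$ stays hidden. We require $\|z_t^{\rm ref}\|,\|b_t\|\le R_0$ and
$$\mathbb E\sup_{\|v\|\le R_1}\ell_t(v)^2\le\sigma^2\quad\text{for every }t. \tag{2.1}$$
Here $R_1$ is any constant that is sufficiently large in terms of the plant, $W$, $S$, $R_0$ and the comparator class.

With $S=I$, this is the problem of tracking an unseen adversarial target. The offset $a_t$ also covers measurement noise, which need be neither independent nor centered. Condition (2.1) holds whenever $|\ell_t|\le\sigma$ on the ball. Section 4.2 also allows hidden curvature.

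**Assumption 2.4 (Adversary).** The adversary may randomize. It is

- *oblivious* if it draws all costs before play;
- *static* if it is oblivious and $b_t,z_t^{\rm ref},y_t^{\rm nat}$ do not depend on $t$;
- *adaptive* if $c_t$ may also depend on $u_1,\dots,u_{t-\Delta}$.

### 2.2 Policy classes and regret

A *set point* is a constant input in a compact convex set $\mathcal K$ with $0$ in its interior. A *DRC* [Simchowitz et al., 2020] plays $u_t=M\phi_t$, where
$$\phi_t=(y_t^{\rm nat},\dots,y_{t-H+1}^{\rm nat})\in\mathbb R^q,\qquad q=Hd_y .$$
The class $\mathcal M(H,R)$ consists of those $M$ whose $H$ blocks have operator norms summing to at most $R$.

The minimax regret is
$$\mathfrak R_T=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\sum_{t=1}^T\big(c_t(z_t)-c_t(z_t^\pi)\big),$$
where the adversary selects the comparator $\pi$ before play, as a function of its own randomness. An oblivious adversary can select the best policy in hindsight. For an adaptive adversary this is pseudo-regret, the notion used by Sun et al. [2023] for losses with memory.

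### 2.3 Approach and technical challenges

The learner adds a *dither* to its input and estimates gradients by multiplying the observed cost by a *demodulator*. The offsets $a_t$ act as a jammer, which can concentrate its power wherever the demodulator's spectrum is largest. The demodulator should therefore have a flat spectrum, and the dither should be matched to the plant. The estimator of Sun et al. [2023] pairs a white dither with a moving-sum demodulator. In our basic example the optimal design reverses these roles.

The lower bound must hold for every learner, including nonlinear ones. The dual of the design problem gives a Gaussian jammer under which no input buys information below a fixed price. The plant then drops out, and what remains is a scalar filtering game that we solve exactly.

## 3 BCO with Memory: The Value of the Game

### 3.1 Setting and working assumptions

In round $t$ the learner plays $u_t\in\mathbb R^n$ and pays
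$$c_t(u)=\tfrac12\|(P*u)_t-r_t\|^2+\ell_t\big((F*u)_t\big).\tag{3.1}$$
It then sees $r_t$ and its loss, so it knows $o_t=\ell_t((F*u)_t)$. The comparators are constant plays $x^*\in\mathcal K$.

**Assumption 3.1.** The filters $P,F$ are known, causal and exponentially decaying, with $F(0)\ne0$. For some $\alpha>0$, we have $\sum_{s\le t}\|(P*u)_s\|^2\ge\alpha\sum_{s\le t}\|u_s\|^2$ for all $u$ and $t$. The vectors $r_t$ are bounded by a constant, and $\ell_t$ is as in Assumption 2.3.

The adversaries are as before, with $r_t$ and $b_t$ constant in the static case. We restrict $\ell_t$ to the span $\mathbb R^k$ of the ranges of the matrices $F_l$. By a linear change of input we also assume $P(0)^\top P(0)=I$.

**Definition 3.2.** Let $N(\omega)=F(\omega)\big(P(\omega)^*P(\omega)\big)^{-1/2}$ and $\Lambda=(\int NN^*)^{-1}$. The *exploration constant* is
$$\Gamma=\max\Big\{\|U^\top N(0)\|_*\ :\ U\in\mathbb R^{k\times n},\ \int\|U^\top N(\omega)\|_{\rm op}^2\le1\Big\}.$$

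The constant is finite because $N$ is continuous, and the change of input does not affect it. Rotating $U$ shows that the objective can be replaced by $\operatorname{tr}U^\top N(0)$. Thus $\Gamma$ is the value of a finite-dimensional convex program. It is explicit in the following cases.

- For one input, $\Gamma^2=N(0)^\top\Lambda N(0)$.
- If $N(\omega)=g(\omega)I_n$, then $\Gamma=n|g(0)|/(\int|g|^2)^{1/2}$. Without memory this equals $n$.
- For the losses $\frac12\|u_t\|^2+\ell_t(u_t,\dots,u_{t-m+1})$, we have $\Gamma=n\sqrt m$. Indeed, $\operatorname{tr}\sum_lU_l\le\sqrt{nm}\,\|U\|\le n\sqrt m$ by Parseval's identity, with equality for the blocks $U_l=I/\sqrt m$.

### 3.2 Algorithm specification and regret guarantee

**Lemma 3.3 (Dither and demodulator).** For every $\varepsilon>0$, each of the following is satisfied by some pair of real filters $D,\Psi$ supported on a finite set $\{0,\dots,\tau\}$.

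(a) $\int FD\Psi^*=F(0)$, $\ \|\Psi(\omega)\|=1$ for all $\omega$, and $\int\|PD\|^2\le\Gamma^2+\varepsilon$.

(b) $\int FD\Psi^*=I_k$, the only nonzero tap of $\Psi$ is $\Lambda^{1/2}$, and $\int\|PD\|^2\le k+\varepsilon$.

Let $\xi_t$, for $t\ge1$, be independent vectors of independent uniform signs. Given amplitudes $\delta_t>0$, define the dither and the demodulator by
$$\eta=D*(\delta\xi),\qquad\psi=\Psi*(\xi/\delta).\tag{3.2}$$

> **Algorithm 1 (Follow the leader with matched dither).**
> Input: filters from Lemma 3.3(a) and amplitudes $\delta_t$. For $t=1,\dots,T$:
> 1. Play $u_t=x_t+\eta_t$, where $x_t=\hat\mu_{t-\Delta}$.
> 2. Set $\hat\theta_t=P(0)^\top r_t-o_t\psi_t$ if $t>\Delta$, and $\hat\theta_t=0$ otherwise.
> 3. Set $\hat\mu_t=\frac1t\sum_{s\le t}\hat\theta_s$.

From here on, $x_t$ denotes the undithered input. The plant's state is not needed again.

**Theorem 3.4 (Exact minimax regret).** Under Assumption 3.1,
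$$\lim_{T\to\infty}\frac{\mathfrak R_T}{\sigma\Gamma\sqrt T}=\begin{cases}1&\text{for static adversaries,}\\ \pi/2&\text{for oblivious adversaries,}\\ 2&\text{for adaptive adversaries.}\end{cases}$$
As $\varepsilon\to0$, Algorithm 1 approaches these values with the following amplitudes.

- *Oblivious:* $\delta_t^2=\frac\sigma\Gamma\big(\frac1t-\frac1{(1+\varepsilon)T}\big)^{1/2}$.
- *Adaptive:* $\delta_t^2=\frac\sigma\Gamma t^{-1/2}$.
- *Static:* $\delta_t^2=\max\{t^{-1/2},\frac\sigma\Gamma T^{-1/4}\}$ up to $T_0=\lceil T^{3/4}\rceil$. Afterwards, play $\hat\mu_{T_0}$ without dither.

In the third example above, the oblivious value is $\frac\pi2\sigma n\sqrt{mT}$. The optimal demodulator is then white, and the dither is proportional to the sum of $m$ consecutive demodulator values, starting with the current one.

## 4 Bandit Controller: Set Points and Disturbance Feedback

Let $\mathcal G$ be the filter $u\mapsto(G*u,u)$, and let $z^{\rm nat}=(y^{\rm nat},0)$. Since $z=z^{\rm nat}+\mathcal G*u$, the control cost has the form (3.1) with
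$$P=W^{1/2}\mathcal G,\qquad F=S\mathcal G,\qquad r_t=W^{1/2}(z_t^{\rm ref}-z_t^{\rm nat}),$$
and hidden cost $v\mapsto\ell_t(Sz_t^{\rm nat}+v)$. We assume $F(0)\neq0$, which is automatic when $S=I$. Assumption 3.1 then holds with $\alpha=\lambda_{\min}(W)$.

### 4.1 Set points

**Theorem 4.1.** Under Assumptions 2.1–2.4, the minimax regret against set points is $(c+o(1))\sigma\Gamma\sqrt T$. Here $c=1$, $\pi/2$ and $2$ for static, oblivious and adaptive adversaries respectively.

*Proof.* The upper bounds follow from the reduction above and Theorem 3.4. The lower bounds in that theorem use $r_t=0$, so they are realized with zero noise and zero reference. ∎

### 4.2 Disturbance response controllers

We now also allow $\ell_t$ to have a hidden, time-varying quadratic part with
$$0\preceq S^\top\nabla^2\ell_t\,S\preceq(\kappa-1)W,$$
still subject to (2.1). The affine case is $\kappa=1$. View $M$ as a vector in $\mathbb R^{nq}$, and define linear maps by $Y_tM=(P*M\phi)_t$ and $Z_tM=(F*M\phi)_t$. Put
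$$\Gamma_+=\sqrt{nk}\,\max_\omega\|\Lambda^{1/2}N(\omega)\|_{\rm op}.$$

> **Algorithm 2 (Matched dither controller).**
> Use (3.2) with the filters of Lemma 3.3(b) and the constant amplitude $\delta^2=\frac{\sigma\Gamma_+}{k}\sqrt{\frac{q\ln T}{2\kappa T}}$. For $t=1,\dots,T$:
> 1. Play $u_t=x_t+\eta_t$, where $x_t=M_{t-\Delta}\phi_t$.
> 2. Set $\hat f_t(M)=\frac12\|Y_tM-r_t\|^2+o_t\psi_t^\top Z_tM$.
> 3. Set $M_t=\arg\min_{M\in\mathcal M(H,R)}\ \frac{\sqrt T}2\|M\|^2+\sum_{s\le t}\hat f_s(M)$.

**Theorem 4.2 (DRC regret).** Against $\mathcal M(H,R)$, for both oblivious and adaptive adversaries,
$$\Gamma-o(1)\ \le\ \frac{\mathfrak R_T}{\sigma\sqrt{\tfrac12qT\ln T}}\ \le\ \sqrt\kappa\,\Gamma_++o(1).$$
For $\kappa=1$, the two sides agree whenever $N=gI_n$ and $|g|$ is largest at $\omega=0$.

We call such plants *low-pass*. They include every single-input, single-output plant with a nonnegative impulse response, a diagonal $W$ and a hidden cost on the output.

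The logarithm persists for the bounded quadratic forms of the earlier papers.

**Theorem 4.3 (Regret $O(\sqrt T)$ is impossible).** Suppose an oblivious adversary chooses bounded noise and hidden costs $y^\top Q_ty+u^\top R_tu$, with the eigenvalues of $Q_t,R_t$ in a fixed interval $[\sigma_c,\beta_c]\subset(0,\infty)$. Fix $H\ge1$ and $R>0$.

(a) On every known stable plant, Algorithm 2 has regret $O(\sqrt{T\ln T})$ against $\mathcal M(H,R)$.

(b) There is a stable plant with one state and one input on which every learner has regret $\Omega(\sqrt{T\ln T})$, with $[\sigma_c,\beta_c]=[\frac12,5]$.

## 5 Discussion and conclusion

For set points, the plant affects the leading term of the regret only through $\Gamma$. Drifting costs are exactly $\pi/2$ times as expensive as static ones on every plant. With feedback comparators, the adversary gains a further factor of order $\sqrt{\ln T}$ by slowly increasing the size of the disturbance.

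Our exact constants require a known plant and known weights. Their lower bounds use Gaussian offsets, so a pointwise bound in place of (2.1) could give a smaller value. Two problems remain open: closing the gap between $\Gamma$ and $\Gamma_+$ beyond low-pass plants, and finding the exact value when the plant must also be identified.

## A Proof of the Upper Bounds in Theorem 3.4

### A.1 Proof of Lemma 3.3

All symbols below satisfy $X(-\omega)=\overline{X(\omega)}$, so they come from real filters. We use the following fact twice. Trigonometric polynomials are dense in $L^2$, and hence in every closed affine subspace of finite codimension.

(a) Fix $\gamma>\Gamma$. Let $\mathcal C$ be the set of matrices $\int NX$, where $X$ ranges over continuous $n\times n$ symbols with $\int\|X\|_*^2\le\gamma^2$. By duality of the nuclear and operator norms, the support function of $\mathcal C$ at $U$ is $\gamma(\int\|U^\top N\|_{\rm op}^2)^{1/2}$. Therefore $F(0)=N(0)\in(\Gamma/\gamma)\overline{\mathcal C}$. This set lies in $\mathcal C$, because $\mathcal C$ is symmetric, convex and finite-dimensional. Choose an admissible $X$ with $\int NX=F(0)$.

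For small $\epsilon>0$, put $Y=(X^*X+\epsilon^2I)^{1/2}$ and $\Psi^\circ=(Y/\operatorname{tr}Y)^{1/2}$. Then $\|\Psi^\circ\|=1$ and
$$\|X(\Psi^{\circ*})^{-1}\|^2=\operatorname{tr}Y\cdot\operatorname{tr}(X^*XY^{-1})\le(\|X\|_*+n\epsilon)^2 .$$
Replace $\Psi^\circ$ by a uniformly close, invertible trigonometric polynomial of norm at most one. Set $D^\circ=(P^*P)^{-1/2}X(\Psi^{\circ*})^{-1}$. Then $\int FD^\circ\Psi^{\circ*}=F(0)$, and $\int\|PD^\circ\|^2$ is at most $\gamma^2$ plus an arbitrarily small error. Replace $D^\circ$ by a nearby trigonometric polynomial satisfying the same linear equation.

The Fejér–Riesz theorem gives a trigonometric polynomial $h$, with real coefficients, such that $|h|^2=1-\|\Psi^\circ\|^2$. Append the column $(h,0,\dots,0)^\top$ to $\Psi^\circ$ and a zero column to $D^\circ$. A common delay makes both filters causal. Taking $\gamma$ close to $\Gamma$ proves (a).

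(b) The pair $\Psi=\Lambda^{1/2}$, $D=(P^*P)^{-1/2}N^*\Lambda^{1/2}$ satisfies $\int FD\Psi^*=I$ and $\int\|PD\|^2=k$. Approximate $D$ and delay both filters as in (a). ∎

### A.2 Gradient estimator

Let $\mathcal F_t$ be generated by the adversary's randomness and $\xi_1,\dots,\xi_t$. Then $r_t$, $\ell_t$, $x_t$ and $\bar o_t:=\ell_t((F*x)_t)$ are $\mathcal F_{t-\Delta}$-measurable. We take $T$ so large that $\Delta>2\tau$.

Set $\theta_t=P(0)^\top r_t-F(0)^\top b_t$ for $t>\Delta$, and $\theta_t=0$ otherwise. Define
$$f_t(x)=\tfrac12\|x-\theta_t\|^2,\qquad\zeta_t=\hat\theta_t-\theta_t,\qquad\mu_t=\tfrac1t\textstyle\sum_{s\le t}\theta_s,\qquad\epsilon_t=\hat\mu_t-\mu_t .$$
For $t>\Delta$, the steady-state loss $\frac12\|P(0)x-r_t\|^2+\ell_t(F(0)x)$ equals $f_t(x)$ up to a term independent of $x$.

All three schedules satisfy $\delta_t=O(1)$, $1/\delta_t=O(t^{1/4})$ and $|\ln(\delta_{t+1}/\delta_t)|=O(1/t)$.

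**Lemma A.1.** We have $\mathbb E[\zeta_t\mid\mathcal F_{t-\tau-1}]=0$ and $\mathbb E\|\hat\mu_t\|^2=O(1)$. For $|s-t|\le\tau$,
$$\mathbb E\langle\zeta_s,\zeta_t\rangle\le\mathbf 1_{s=t}\,\sigma^2\delta_t^{-2}+O(t^{1/4}).\tag{A.1}$$
Moreover, the regret is at most
$$\mathbb E\sum_t\big(f_t(x_t)-f_t(x^*)\big)+\frac{\Gamma^2+\varepsilon}2\sum_t\delta_t^2+O(T^{1/4}).\tag{A.2}$$

*Proof.* Let $t>\Delta$. We have $o_t=\bar o_t+b_t^\top(F*\eta)_t$. The vector $\psi_t$ is centered and independent of $\mathcal F_{t-\tau-1}$. The amplitudes in (3.2) cancel, so
$$\mathbb E[(F*\eta)_t\psi_t^\top\mid\mathcal F_{t-\tau-1}]=\sum_l(F*D)_l\Psi_l^\top=F(0).$$
This proves unbiasedness. In particular, $\zeta_s$ and $\zeta_t$ are uncorrelated when $|s-t|>\tau$. Since $(F*\eta)_t=O(\delta_t)$ and $\psi_t=O(1/\delta_t)$, we also have, surely,
$$\zeta_t=-\bar o_t\psi_t+O(1).\tag{A.3}$$

Suppose that $\mathbb E\|\epsilon_s\|^2\le1$ for all $s<t$, as holds trivially for $t=\Delta+1$. Then $x_s$ and $\bar o_s$ are bounded in $L^2$ for $s\le t$, so $\|\zeta_s\|_{L^2}=O(s^{1/4})$. Hence
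$$\mathbb E\|\epsilon_t\|^2\le\frac{2\tau+1}{t^2}\sum_{s\le t}\mathbb E\|\zeta_s\|^2=O(t^{-1/2}).$$
This is at most one for $t>\Delta$ and large $T$, which closes the induction.

It follows that $\|x_t-x_{t-1}\|_{L^2}=O(t^{-3/4})$. By exponential decay,
$$\|(E*x)_t-E(0)x_t\|_{L^2}=O(t^{-3/4})\qquad\text{for }E\in\{P,F\}.\tag{A.4}$$
The point $F(0)\mu_{t-\Delta}$ lies in the ball of radius $R_1$. Comparing $\bar o_t$ with the value of $\ell_t$ there gives $\|\bar o_t\|_{L^2}\le\sigma+O(t^{-1/4})$.

For $|s-t|\le\tau$, the pair $(\psi_s,\psi_t)$ is independent of $(\bar o_s,\bar o_t)$. Because $\|\Psi(\omega)\|\equiv1$,
$$\mathbb E\langle\psi_s,\psi_t\rangle=\delta_t^{-2}\big(\mathbf 1_{s=t}+O(1/t)\big).$$
Together with (A.3), this proves (A.1).

Finally, expand $c_t(x+\eta)$ in $\eta$. The linear terms have $\mathcal F_{t-\Delta}$-measurable coefficients, so their expectation is $e^{-\Omega(\Delta)}$. The quadratic terms have total expectation at most $\frac12\int\|PD\|^2\cdot\sum_t\delta_t^2$. By (A.4), passing to steady-state losses costs $O(T^{1/4})$ for the learner and $O(1)$ for the comparator. The first $\Delta$ rounds cost $O(\Delta)$. This proves (A.2). ∎

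### A.3 Regret analysis

**Oblivious adversary.** All $\theta_t$ are $\mathcal F_0$-measurable and $\mathbb E[\epsilon_t\mid\mathcal F_0]=0$. Thus
$$\mathbb Ef_t(x_t)=\mathbb Ef_t(\mu_{t-\Delta})+\tfrac12\mathbb E\|\epsilon_{t-\Delta}\|^2 .$$
The be-the-leader inequality gives $\sum_tf_t(\mu_t)\le\sum_tf_t(x^*)$. Since $\|\mu_t-\mu_{t-\Delta}\|=O(\Delta/t)$, the delayed means have regret $O(\Delta\ln T)$. With $T'=(1+\varepsilon)T$, (A.1) gives
$$\sum_{t\le T}\mathbb E\|\epsilon_t\|^2\le\sum_{s\le T}\frac{\sigma^2}{\delta_s^2}\Big(\frac1s-\frac1{T'}\Big)+O(T^{1/4}).$$
By (A.2), the regret is at most
$$(1+O(\varepsilon))\,\sigma\Gamma\int_0^{T'}\sqrt{\frac1s-\frac1{T'}}\,ds+O(T^{1/4}).$$
The integral equals $\frac\pi2\sqrt{T'}$.

**Adaptive adversary.** By unbiasedness, we may replace $f_t$ in (A.2) by $\hat f_t(x)=\frac12\|x-\hat\theta_t\|^2$. The recursion for the sample variance gives
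$$\sum_t\hat f_t(\hat\mu_{t-1})-\min_x\sum_t\hat f_t(x)=\sum_t\frac{\|\hat\theta_t-\hat\mu_{t-1}\|^2}{2t}.$$
Its expectation is at most $\sum_t\sigma^2/(2t\delta_t^2)+O(T^{1/4})$. For $t>\Delta$, the delay adds
$$\hat f_t(x_t)-\hat f_t(\hat\mu_{t-1})\le\frac1{t-1}\sum_{t-\Delta<s<t}\langle\hat\theta_t-x_t,\hat\theta_s-x_t\rangle,$$
whose expectation is at most $O(\Delta t^{-3/4})$ by (A.1). The regret is therefore at most $(1+O(\varepsilon))\sigma\Gamma\sum_tt^{-1/2}+o(\sqrt T)$, which gives the constant $2$.

**Static adversary.** Apply the oblivious calculation up to $T_0$. The dither costs $\frac12(1+O(\varepsilon))\sigma\Gamma\sqrt T$, and the other terms are $O(\sqrt{T_0})$. Write $\theta$ for the common value of $\theta_t$, $t>\Delta$. By (A.1),
$$\mathbb E\|\hat\mu_{T_0}-\theta\|^2\le\sigma\Gamma T^{-1/2}+O(T_0^{-3/4}).$$
The remaining rounds thus cost at most $\frac12\sigma\Gamma\sqrt T+o(\sqrt T)$. ∎

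## B Proof of the Lower Bounds in Theorem 3.4

We carry a feature dimension $q$ so that the construction also serves for Theorem 4.2. For Theorem 3.4, take $q=1$.

### B.1 Construction of the hidden costs

Let $U$ attain $\Gamma$. After rotating $U$ on the right and deleting columns, the matrix $V=F(0)^\top U$ has orthogonal columns of norms $\gamma_i>0$, with $\sum_i\gamma_i=\Gamma$.

Split time into $K=O(\ln T)$ epochs $I_j$ of equal length $L$, a multiple of $\Delta$. Fewer than $K\Delta$ rounds remain. They carry no hidden cost and reduce the regret by at most $O(K\Delta)$, so we ignore them.

Let $s_t\in\mathbb R^q$ have coordinates $\sqrt2\cos(2\pi lt/\Delta)$ and $\sqrt2\sin(2\pi lt/\Delta)$ for $1\le l\le q/2$, together with the constant $1$ if $q$ is odd. Then
$$\|s_t\|^2=q,\qquad\sum_{t\in I_j}s_ts_t^\top=LI .$$
Choose a taper $\chi_t\in[0,1]$ with increments $O(L^{-1/2})$. In each epoch it vanishes on the first $\sqrt L$ rounds and on the last round, and it equals one outside $O(\sqrt L)$ rounds.

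Set $r_t=0$. Given matrices $\Theta_j$, let
$$\ell_t(v)=a_t-\chi_t\,(U\Theta_js_t)^\top v\qquad(t\in I_j).$$
Fix a small $\varepsilon>0$ and put $\sigma_0^2=\sigma^2/(1+3\varepsilon)$. The offsets are drawn afresh in each epoch as the sum of two independent centered Gaussian processes:

1. a stationary process with spectral density $\mathcal S(\omega)=\sigma_0^2\big(\|U^\top N(\omega)\|_{\rm op}^2+\varepsilon\big)$;
2. the process $\sqrt\varepsilon\,\sigma_0\chi_t\,s_t^\top\Omega_js_t/q$, where $\Omega_j$ is a standard Gaussian $q\times q$ matrix.

Thus $\mathbb Ea_t^2\le(1+2\varepsilon)\sigma_0^2<\sigma^2$.

Condition on the learner's random seed. The observations in epoch $j$ are $o=a-\mathbf X\operatorname{vec}\Theta_j$, where each row of $\mathbf X$ is a function of earlier observations. The map $a\mapsto o$ is a triangular shift and preserves Lebesgue measure. A Gaussian prior on $\Theta_j$ therefore has a Gaussian posterior, whose precision is larger by
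$$J_j=\mathbf X^\top\operatorname{Cov}(a)^{-1}\mathbf X .$$

### B.2 The price of information

For an input sequence $u$, define
$$X_j=\frac1L\sum_{t\in I_j}u_ts_t^\top,\qquad\mathcal D_j=\sum_{t\in I_j}\|(P*u)_t-P(0)X_js_t\|^2 .$$

**Lemma B.1.** For every $u$ and $j$,
$$\sum_{t\in I_j}(c_t(u)-a_t)=\frac{\mathcal D_j}2+\frac L2\|X_j-V\Theta_j\|^2-\frac L2\|V\Theta_j\|^2+O\Big(\frac{\|u\|^2+L\|\Theta_j\|^2}\Delta\Big),$$
$$\frac{\sigma_0^2}q\operatorname{tr}J_j\le\mathcal D_j+O(\|u\|^2/\Delta).$$

*Proof.* Let $g_l=\mathbf 1_{I_j}\chi s^{(l)}$, where $s^{(l)}$ is the $l$-th coordinate of $s$. Its increments are $O(1/\Delta)$. Let $E$ be $P$, $F$ or one of their adjoints. For every sequence $w$ and constant vector $x$,
$$\|E*(g_lw)-g_l(E*w)\|=O(\|w\|/\Delta),\qquad\|E*(g_lx)-g_lE(0)x\|=O(\sqrt L\|x\|/\Delta).\tag{B.1}$$
Both bounds hold for a shift by $h$ with an extra factor $|h|$, and we sum over the exponentially decaying taps. The second also holds without $\chi$, since removing $\chi$ changes $g_l$ by $O(L^{1/4})$ in norm.

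Applying the second bound to the adjoint filters gives, with or without $\chi$,
$$\sum_{t\in I_j}\chi_t(E*u)_ts_t^\top=LE(0)X_j+O(\sqrt L\|u\|/\Delta),\qquad E\in\{P,F\}.$$
Also $\sqrt L\|X_j\|\le\|u\|$. Expanding $\mathcal D_j$ now proves the first claim.

For the second claim we use two standard facts, both consequences of $x^\top\Sigma^{-1}x=\sup_y(2x^\top y-y^\top\Sigma y)$.

- If $\Sigma$ is a finite section of the stationary covariance with density $\mathcal S$, then $x^\top\Sigma^{-1}x\le\int|\tilde x(\omega)|^2/\mathcal S$ for every $\ell_2$ extension $\tilde x$ of $x$.
- For any matrix $Q$ and vector $c$, $\ (x+Qc)^\top(\Sigma+QQ^\top)^{-1}(x+Qc)\le x^\top\Sigma^{-1}x+\|c\|^2$.

The columns of $\mathbf X$ are the coordinates of the signals $g_lU^\top(F*u)$. The coordinates of $g_lU^\top F(0)X_js$ lie in the span of the second noise process. By the second fact, we can subtract them at a price $O(\|X_j\|^2)=O(\|u\|^2/L)$.

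Put $w=u-\mathbf 1_{I_j}X_js$, so that $\|w\|\le\|u\|$. By (B.1), what remains is $U^\top F*(g_lw)$, up to an error of norm $O(\|u\|/\Delta)$. The density $\mathcal S$ is bounded below and satisfies
$$\sigma_0^2\|U^\top F(\omega)x\|^2\le\mathcal S(\omega)\|P(\omega)x\|^2\qquad\text{for all }x .$$
The first fact and Parseval's identity give
$$\sigma_0^2\operatorname{tr}J_j\le\sum_l\|P*(g_lw)\|^2+O(\|u\|^2/\Delta).$$
By (B.1) again, $P*(g_lw)=g_l\,(P*u-P(0)X_js)+O(\|u\|/\Delta)$. Finally, $\sum_lg_l^2\le q\mathbf 1_{I_j}$. ∎

### B.3 Reduction to a scalar game

Let $\boldsymbol\gamma=\operatorname{diag}(\gamma_i)\otimes I_q$ act on $\operatorname{vec}\Theta$, so that $\|V\Theta\|=\|\boldsymbol\gamma\operatorname{vec}\Theta\|$. Put $\beta=\sigma_0\Gamma\sqrt{qL}$ and $\Sigma_0=\sigma_0(qL)^{-1/2}\boldsymbol\gamma^{-1}$. Define the normalized information and error of a covariance matrix by
$$\mathsf i(\Sigma)=\frac{\sigma_0^2}{q\beta}\operatorname{tr}\Sigma^{-1},\qquad\mathsf e(\Sigma)=\frac L\beta\operatorname{tr}(\boldsymbol\gamma^2\Sigma).$$
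Both equal one at $\Sigma_0$. For $\nu\ge0$, we claim that
$$\mathsf i(\Sigma)\ge\frac1{\mathsf e(\Sigma)},\qquad\mathsf i(\Sigma)-\mathsf i(\Sigma+\nu\Sigma_0)\ge\frac\nu{(\mathsf e(\Sigma)+\nu)^2}.\tag{B.2}$$

To see this, let $p_a=\boldsymbol\gamma_{aa}/(q\Gamma)$ and $\varsigma_a=\Sigma_{aa}/(\Sigma_0)_{aa}$. The $p_a$ sum to one, and $\mathsf e(\Sigma)=\sum_ap_a\varsigma_a$. Since $(\Sigma^{-m})_{aa}\ge\Sigma_{aa}^{-m}$ for $m=1,2$,
$$\mathsf i(\Sigma)\ge\sum_a\frac{p_a}{\varsigma_a},\qquad-\frac d{d\nu}\mathsf i(\Sigma+\nu\Sigma_0)\ge\sum_a\frac{p_a}{(\varsigma_a+\nu)^2}.$$
Jensen's inequality and integration give (B.2).

Each adversary below builds $\Theta_j$ from Gaussian draws and has the following properties.

- Given the learner's history before epoch $j$, the matrix $\Theta_j$ is Gaussian with covariance $\Sigma_j^-$, and $\mathsf e(\Sigma_j^-)=O(1)$. We write $\Sigma_j$ for its covariance after the epoch.
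- The comparator plays $V\Theta_j^*s_t$ in epoch $j$.
- Every moment of $L^{1/4}\Theta_j$, of $L^{1/4}\Theta_j^*$, and of $L^{1/4}$ times each draw, is $O(1)$.

**Lemma B.2.** Let $d_j=O(1)$ be random variables with $\mathbb Ed_j=\frac L\beta\mathbb E\|V(\Theta_j^*-\Theta_j)\|^2$. Suppose that, surely,
$$\sum_{j=1}^K\big[\mathsf i(\Sigma_j)-\mathsf i(\Sigma_j^-)+\mathsf e(\Sigma_j)-d_j\big]\ge\mathcal V$$
for a deterministic $\mathcal V=O(K)$. Then an admissible adversary forces regret at least $\frac12\beta\mathcal V-o(\sqrt{KT})$.

*Proof.* The admissible adversary replaces by zero any of these draws, or any $\Theta_j$, whose norm exceeds $T^{-1/4+\varepsilon/2}$. Then $b_t\to0$ uniformly, so Assumption 2.3 holds for large $T$. The comparator also lies in its class.

Let $\mathcal E$ be the event that no replacement occurs. The moment bounds give $\Pr(\mathcal E^c)=O(T^{-10})$. By Assumption 3.1 the regret is always at least $-O(T)$. It therefore suffices to bound the regret on $\mathcal E$, where the game agrees with the untruncated one.

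Put $\mathcal Q=L\sum_j(\|\Theta_j\|^2+\|\Theta_j^*\|^2)$, so that $\mathbb E\mathcal Q=O(\sqrt{KT})$. On $\mathcal E$, the regret is at least $\frac\alpha4\|u\|^2-O(\mathcal Q)$. We may thus assume $\mathbb E[\|u\|^2\mathbf 1_{\mathcal E}]=O(\sqrt{KT})$, since otherwise the claim already holds.

Apply Lemma B.1 to the learner and to the comparator. For the comparator, $X_j=V\Theta_j^*$, and $\sum_j\mathcal D_j=o(1)\mathcal Q$ by (B.1). Since $K/\Delta\to0$, the regret on $\mathcal E$ is at least
$$\frac12\sum_j\Big[\frac{\sigma_0^2}q\operatorname{tr}J_j+L\|X_j-V\Theta_j\|^2-L\|V(\Theta_j^*-\Theta_j)\|^2\Big]-o(1)(\|u\|^2+\mathcal Q).$$
The first term in brackets is $\beta(\mathsf i(\Sigma_j)-\mathsf i(\Sigma_j^-))$.

Let $X_j'$ be the projection of $X_j$ onto the unit ball. On $\mathcal E$ it is at least as close to $V\Theta_j$ as $X_j$ is. It is determined by the history through epoch $j$, so
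$$L\,\mathbb E\|X_j'-V\Theta_j\|^2\ge\beta\,\mathbb E\,\mathsf e(\Sigma_j).$$
All terms except the first now have polynomially bounded second moments. Inserting or removing $\mathbf 1_{\mathcal E}$ changes their expectations by $o(1)$. The hypothesis then bounds the expected sum on $\mathcal E$ from below by $\beta\mathcal V\Pr(\mathcal E)-o(1)$. ∎

### B.4 The three adversaries

Here $q=1$ and $K$ is fixed while $T\to\infty$, so $\beta\sim\sigma_0\Gamma\sqrt{T/K}$. Afterwards we let $K\to\infty$, and finally $\varepsilon\to0$.

**Oblivious adversary.** Let $\Theta_j$ be a centered Gaussian random walk. Its initial covariance is $\Sigma_0$, and the increment $\Theta_{j+1}-\Theta_j$ has covariance $\nu_j\Sigma_0$, where
$$\nu_j=\tfrac12h_j^{-3/2},\qquad h_j=j(K-j)/K .$$
Take $\Theta_j^*=\frac1K\sum_i\Theta_i$. The $j$-th increment contributes $\nu_jh_j$ to the comparator's error, so we may take deterministic $d_j$ with $\sum_jd_j=\sum_{j<K}\nu_jh_j$.

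We have $\Sigma_{j+1}^-=\Sigma_j+\nu_j\Sigma_0$. Regroup the sum in Lemma B.2, discard the nonnegative terms in $\Sigma_K$, and apply (B.2). With $\mathsf e_j=\mathsf e(\Sigma_j)$, the sum is at least
$$-1+\sum_{j<K}\Big[\frac{\nu_j}{(\mathsf e_j+\nu_j)^2}+\mathsf e_j-\nu_jh_j\Big].$$
Since $\nu/x^2+x\ge\frac32(2\nu)^{1/3}$ for $x>0$, each bracket is at least $h_j^{-1/2}-\nu_j$. The sum $\sum_j\nu_j$ is bounded uniformly in $K$, and
$$\frac1{\sqrt K}\sum_{j<K}h_j^{-1/2}\longrightarrow\int_0^1\frac{dx}{\sqrt{x(1-x)}}=\pi .$$
Thus $\mathcal V=(\pi-o(1))\sqrt K$, which gives the constant $\pi/2$.

**Adaptive adversary.** Draw $\Theta\sim\mathcal N(0,\Sigma_0)$ and set $\Theta_j^*=\Theta$. Let $m_j$ be the posterior mean of $\Theta$ after epoch $j$. Define
$$\Theta_j=m_{j-1}+\lambda_j(\Theta-m_{j-1}),\qquad\lambda_j=\lambda\big((1-\varepsilon)j/K\big),\qquad\lambda(x)=\frac1{2(1-\sqrt x)} .$$
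The adversary can compute $m_{j-1}$ from past inputs and its own randomness. It respects the delay because $\chi$ vanishes at the start of each epoch. The moment conditions follow from Jensen's inequality.

Let $\mathsf i_j,\mathsf e_j$ be the two functionals evaluated at the posterior covariance of $\Theta$ after epoch $j$. Then $\mathsf i_0=\mathsf e_0=1$. With $d_j=(\lambda_j-1)^2\mathsf e_{j-1}$, the sum in Lemma B.2 is
$$\sum_j\big[\lambda_j^{-2}(\mathsf i_j-\mathsf i_{j-1})+\lambda_j^2\mathsf e_j-(\lambda_j-1)^2\mathsf e_{j-1}\big].$$
For $1\le j<K$, the coefficients of $\mathsf i_j$ and $\mathsf e_j$ are
$$p_j=\lambda_j^{-2}-\lambda_{j+1}^{-2},\qquad p_j'=(\lambda_j+\lambda_{j+1}-1)(1+\lambda_j-\lambda_{j+1}).$$
Both are nonnegative for large $K$. By (B.2), the sum is at least $2\sum_{j<K}\sqrt{p_jp_j'}-5$.

The function $\lambda$ satisfies $-(\lambda^{-2})'(2\lambda-1)=4$. Hence $Kp_jp_j'\to4(1-\varepsilon)$, uniformly when $j/K$ is bounded away from zero. So $\mathcal V=(4\sqrt{1-\varepsilon}-o(1))\sqrt K$, which gives the constant $2$.

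**Static adversary.** Take $K=1$, $L=T$ and $\Theta_1=\Theta_1^*\sim\mathcal N(0,\Sigma_0/\varepsilon)$. By (B.2), we can take $\mathcal V=2-\varepsilon$, which gives the constant $1$.

To keep $b_t$ constant we must remove the taper. This requires two changes to the argument.

First, define $J_1$ and $\Sigma_1$ from the first $T_1=T-\lceil\sqrt T\rceil$ observations only. In the posterior bound, omit the last $T-T_1$ inputs from $X_1$. This changes $\sqrt TX_1$ by $O(T^{-1/4})\|u\|$, which is within the existing error.

Second, in the information bound, extend the observed signal by the multiplier $g_1$ that equals one up to $T_1$ and falls linearly to zero at $T$. The first estimate in (B.1) holds for this multiplier. The Fourier bound allows any extension, so the rest of the proof is unchanged. ∎

## C Proofs for Disturbance Response Controllers

### C.1 Upper bound in Theorem 4.2

Let $\lambda_+=\max_\omega\|\Lambda^{1/2}N\|_{\rm op}^2$, so that $\Gamma_+^2=nk\lambda_+$. Define the deterministic quantities
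$$A_t=\sqrt TI+\sum_{s\le t}Y_s^\top Y_s,\qquad\varrho_t^2=\operatorname{tr}\big(A_t^{-1}(Y_t^\top Y_t+Z_t^\top Z_t)\big).$$

**Leverage.** Apply Parseval's identity to the input $M\phi$ stopped at time $t$. Its response after $t$ has energy $O(\|M\|^2)$. Hence
$$\sum_{s\le t}(Z_s^\top\Lambda Z_s-\lambda_+Y_s^\top Y_s)\preceq O(1)I\qquad\text{for all }t .$$
The matrices $A_t^{-1}$ decrease. Summation by parts and the inequality $\operatorname{tr}(A_t^{-1}Y_t^\top Y_t)\le\ln(\det A_t/\det A_{t-1})$ give
$$\sum_t\operatorname{tr}(A_t^{-1}Z_t^\top\Lambda Z_t)\le\lambda_+\ln\frac{\det A_T}{\det A_0}+O(1)\le\frac{\lambda_+nq}2\ln T+O(1).\tag{C.1}$$
In particular, $\sum_t\varrho_t^2=O(\ln T)$.

**Estimator.** Define $\mathcal F_t$ and $\bar o_t$ as in Appendix A. The inputs $x_t$ are bounded, so $\mathbb E\bar o_t^2\le\sigma^2$, and $o_t\psi_t=\bar o_t\psi_t+O(1)$ surely. For $t>\Delta$,
$$\mathbb E[o_t\psi_t\mid\mathcal F_{t-\Delta}]=\nabla\ell_t((F*x)_t)+e^{-\Omega(\Delta)}.\tag{C.2}$$
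The linear term is exact by Lemma 3.3(b). The quadratic term contributes third moments of the recent signs, which vanish, and exponentially small terms involving $\xi_{\le t-\Delta}$.

**Undelayed regret.** Put $g_t=\nabla\hat f_t(M_{t-1})$. The objective defining $M_t$ has Hessian $A_t$, and $M_{t-1}$ minimizes the preceding objective. The standard follow-the-regularized-leader estimates are therefore
$$\|M_t-M_{t-1}\|_{A_t}\le\|g_t\|_{A_t^{-1}},\qquad\sum_t\big(\hat f_t(M_{t-1})-\hat f_t(M^*)\big)\le O(\sqrt T)+\frac12\sum_t\|g_t\|^2_{A_t^{-1}} .$$
The vector $\psi_t$ is independent of $\bar o_t$ and has covariance $\Lambda/\delta^2$. By (C.1),
$$\sum_t\mathbb E\|g_t\|_{A_t^{-1}}^2\le(1+o(1))\frac{\sigma^2\lambda_+nq\ln T}{2\delta^2}=O(\sqrt{T\ln T}).$$
Since $A_t\succeq\sqrt TI$, the Cauchy–Schwarz inequality also gives
$$\mathbb E\sum_t\|M_t-M_{t-1}\|=O(\sqrt T\ln^{1/4}T).\tag{C.3}$$

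**Delay.** By convexity,
$$\hat f_t(M_{t-\Delta})-\hat f_t(M_{t-1})\le\langle\bar o_tZ_t^\top\psi_t+g_t',\ M_{t-\Delta}-M_{t-1}\rangle,$$
where $\|g_t'\|_{A_t^{-1}}=O(\varrho_t)$. For large $T$ we have $A_t\preceq2A_{t-\Delta}$. The term with $g_t'$ thus has expectation $O(\delta^{-1}\varrho_t\sum_{t-\Delta<s<t}\varrho_s)$.

For the other term, flip the one sign vector that defines $\psi_t$. This preserves the law of the game and negates $\psi_t$. It leaves $\bar o_t$, $M_{t-\Delta}$ and all earlier $\psi_s$ unchanged. Among the earlier losses $\hat f_s$, it changes only the vectors $o_s\psi_s$ with $t-\tau\le s<t$, each by $O(1)$. So $M_{t-1}$ moves by $O(\sum_{t-\tau\le s<t}\varrho_s)$ in the $A_t$-norm, and this term obeys the same bound.

Summing over $t$, the delay costs $O(\Delta\delta^{-1}\ln T)=o(\sqrt T)$.

**Conclusion.** As in Lemma A.1, the dither costs at most $\frac\kappa2(k+\varepsilon)T\delta^2+o(1)$. Replacing $(P*x)_t$ and $(F*x)_t$ by $Y_tM_{t-\Delta}$ and $Z_tM_{t-\Delta}$ costs at most a constant times (C.3). Convexity of $\ell_t$ and (C.2) then let us pass to $\hat f_t$. The regret is at most
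$$\frac\kappa2(k+\varepsilon)T\delta^2+\frac{\sigma^2\lambda_+nq\ln T}{4\delta^2}+o(\sqrt{T\ln T}).$$
Substituting $\delta$ and letting $\varepsilon\to0$ proves the bound. ∎

### C.2 Lower bound in Theorem 4.2

**Disturbances.** Let $\varphi_t$ be the sum of the cosine and constant coordinates of $s_t$. It is a combination of $q$ distinct exponentials with nonzero coefficients. Put
$$\bar y_t=(\varphi_t,\varphi_{t-H},\dots,\varphi_{t-(d_y-1)H}).$$
The length-$H$ window of $\bar y$ lists $\varphi_t,\dots,\varphi_{t-q+1}$. It therefore equals $\mathcal Os_t$ for an invertible matrix $\mathcal O$. The Vandermonde determinant gives $\|\mathcal O^{-1}\|\le\Delta^{O(1)}$.

Fix $\lambda>1$ and an integer $m$. Let $K$ be the largest multiple of $m$ with $\lambda^K\le T^{1/4-\varepsilon}$. In epoch $j$, set $w_t=0$ and $e_t=\alpha_j\bar y_t$, where $\alpha_j=c\lambda^{j-K}$ and $c>0$ is a small constant. Then $\phi_t=\alpha_j\mathcal Os_t$, except in the first $H$ rounds of each epoch.

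**Costs.** Group the epochs into stages $g=0,\dots,K/m-1$ of $m$ epochs each. Stage $g$ draws an independent $\Xi_g\sim\mathcal N(0,\Sigma_0)$, which is revealed to the learner when the stage ends. For epochs $j$ in stage $g$, define
$$\Theta_j=\lambda^{j-gm-1}\Xi_g,\qquad M^{(g)}=\sum_{g'<g}\frac{V\Xi_{g'}\mathcal O^{-1}}{\alpha_{g'm+1}},\qquad u_t^0=M^{(g)}\phi_t .$$
Set $z^{\rm ref}=z^{\rm nat}+\mathcal G*u^0$, and evaluate the hidden cost of Section B.1 at $v-Sz_t^{\rm ref}$. In the variable $u-u^0$, this is exactly the game of Section B.1.

The comparator is $M^{(K/m)}$. After the truncation in Lemma B.2, every $M^{(g)}$ has norm at most $T^{-\varepsilon/2}\Delta^{O(1)}$. The comparator and the reference are therefore admissible. Relative to $u^0$, the comparator plays $V\Theta_j^*s_t$, where
$$\Theta_j^*=\sum_{g'\ge g}\lambda^{j-g'm-1}\Xi_{g'} .$$
The exceptional rounds perturb this input by a sequence of norm $\Delta^{O(1)}L^{-1/4}$ in mean square. They change the expected cost by only $\Delta^{O(1)}$.

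**Value.** Each $\Xi_{g'}$ contributes at most $1/(\lambda^2-1)$ to $\sum_jd_j$. A stage starts with covariance $\Sigma_0$, and within it $\Sigma_{j+1}^-=\lambda^2\Sigma_j$. By (B.2), the other terms of Lemma B.2 in one stage sum to at least
$$-1+\sum_j\big[(1-\lambda^{-2})\,\mathsf i(\Sigma_j)+\mathsf e(\Sigma_j)\big]\ge2m\sqrt{1-\lambda^{-2}}-1 .$$
Lemma B.2 gives regret at least
$$\sigma_0\Gamma\sqrt{qTK}\Big(\sqrt{1-\lambda^{-2}}-\frac{\lambda^2}{2m(\lambda^2-1)}-o(1)\Big),$$
with $K\sim(\frac14-\varepsilon)\ln T/\ln\lambda$. Let $T\to\infty$, then $m\to\infty$, then $\lambda\to1$ and $\varepsilon\to0$. Since $(1-\lambda^{-2})/\ln\lambda\to2$, the lower bound follows.

Finally, if $N=gI_n$, then $\Gamma_+=n\max|g|/(\int|g|^2)^{1/2}$. This equals $\Gamma$ when the maximum is at zero. ∎

### C.3 Proof of Theorem 4.3

(a) Apply Theorem 4.2 with $W=2\sigma_cI$, $S=I$, $z^{\rm ref}=0$, $\kappa=\beta_c/\sigma_c$ and $\sigma=\beta_cR_1^2$.

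(b) Take $A=0$, $B=1$, $C=(1,0,0)^\top$, $w_t=0$ and $e_t=(0,1,\alpha_t)$. Then $y_t=(u_{t-1},1,\alpha_t)$.

Use $K=\lfloor\frac15\log_4T\rfloor$ epochs of length $L=\lfloor(T-1)/K\rfloor$, and put $\gamma=(256\pi^2L)^{-1/4}$. Draw independent uniform signs $\varsigma_1,\dots,\varsigma_K$. In epoch $j$, set
$$\alpha_t=4^{j-K},\qquad p_t=\gamma\sum_{i\le j}4^{j-i}\varsigma_i .$$
Outside the epochs both are zero. Let $a_t$ be independent with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Define
$$R_t=1,\qquad Q_{t+1}=\begin{pmatrix}1&-2p_t&0\\-2p_t&3+2p_t^2+a_t&0\\0&0&1\end{pmatrix}.$$
Since $p_t\to0$ uniformly, the eigenvalues lie in $[\frac12,5]$ for large $T$. Up to terms independent of the inputs, the total cost is $2\sum_{t<T}(u_t-p_t)^2+u_T^2$.

The DRC $u_t=M\alpha_t$, with $M=\gamma\sum_i4^{K-i}\varsigma_i=o(1)$, satisfies $|u_t-p_t|\le\gamma/3$ in every epoch. It plays zero outside the epochs.

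Now fix an epoch $j$ and reveal the earlier signs. The learner knows $p^0=p_t-\gamma\varsigma_j$, and its feedback is equivalent to $a_t-\varsigma_jh_t$, where $h_t=4\gamma(u_t-p^0)$. Let $f_\pm$ be the translates of $f$ by $\mp h_t$, and let $\rho$ be the current posterior probability that $\varsigma_j=1$. The conditional variance of the next increment of the posterior mean of $\varsigma_j$ is
$$\int_{\mathbb R}\frac{4\rho^2(1-\rho)^2(f_+-f_-)^2}{\rho f_++(1-\rho)f_-}\,dx\le2\int_{\mathbb R}(\sqrt{f_+}-\sqrt{f_-})^2dx\le2\pi^2h_t^2 .$$
The first inequality uses $\rho f_++(1-\rho)f_-\ge\rho(1-\rho)(f_++f_-)$. The second uses $\|(\sqrt f)'\|_{L^2}^2=\pi^2/4$.

Let $\mathcal L=\sum_{t\in I_j}\mathbb E(u_t-p_t)^2$, and suppose $\mathcal L\le L\gamma^2$. Then $\sum_{t\in I_j}\mathbb Eh_t^2\le64L\gamma^4$. Throughout the epoch, the posterior mean thus has second moment at most $128\pi^2L\gamma^4=\frac12$. It follows that $\mathbb E(u_t-p_t)^2\ge\gamma^2/2$ in every round.

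In all cases, then, $\mathcal L\ge L\gamma^2/2$. The expected regret is at least
$$2KL\gamma^2\big(\tfrac12-\tfrac19\big)=\Omega(K\sqrt L)=\Omega(\sqrt{T\ln T}).\qquad∎$$
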